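\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\neigh}{\mathcal{N}}
\newcommand{\ave}{\mathrm{ave}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\mom}[1]{\langle #1\rangle}
\newcommand{\bias}{\bar\beta}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{The error of broadcast gossip on balanced graphs:\\
two-sided estimates and bounds by degree moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Broadcast gossip drives a network to a random consensus value, which in general
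differs from the initial average. On a connected balanced graph, the mean square
error is known to be at most of order $\dmax/N$, the maximum degree over the size.
This paper sharpens that bound and supplies lower bounds. On symmetric graphs we
prove a two-sided estimate, valid for every initial condition and mixing parameter.
Its two sides are within a factor two on regular graphs, and coincide on
triangle-free regular graphs. For a fixed mixing parameter and i.i.d.\ initial
values, we prove the scaling law that Fagnani and Frasca conjectured for almost
regular graphs. In the same setting, we show that the error is of order $1/N$ on all
connected balanced graphs whose degrees have a bounded moment of some order larger
than four, regardless of the maximum degree and of the spectral gap. For bounded
initial values and a spectral gap bounded away from zero, a bounded moment of order
larger than two gives an error $O(1/N)$.
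\end{abstract}

\section{Introduction}
Wireless devices can reach all their neighbors with one transmission, and the
Broadcast Gossip Algorithm (BGA) uses this ability to compute averages. A random
node announces its state, and the nodes that hear it move their own states a
fraction $q$ of the way towards the announced one. Nobody replies, so the sum of the
states changes at every step and the network agrees on a random value. The mean
square distance between this value and the initial average is called the bias.

The available general results bound the bias from above by means of the maximum
degree. They leave two questions open: how large the bias actually is on a given
network, and whether a few nodes of high degree are enough to spoil the
computation. We address both.

\subsection{Contribution}
All graphs in this paper are strongly connected and balanced, meaning that the
in-degree of each node equals its out-degree. Let $N$ be the number of nodes, $V_0$
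the sample variance of the initial condition, and $\bias$ the bias.

Our first result (Theorem~\ref{th:sym}) is that on every symmetric graph
\[
\bias=\frac{2q(1-q)\mu+q^2w}{4(1-q)N+q^2w}\,V_0 .
\]
Here $\mu$ is the Laplacian Rayleigh quotient of the centered initial condition, and
$w$ lies between the smallest and the largest size of the joint neighborhood of two
adjacent nodes. When all these sizes are equal, as on rings, tori and hypercubes,
this is a closed formula. On any regular symmetric graph it determines the bias
within a factor two. On regular directed graphs we determine the bias within a
universal constant (Theorem~\ref{th:regular}).

For fixed $q$ and i.i.d.\ initial values, we show that the bias is always at least
of the order of the average degree over $N$ (Proposition~\ref{prop:lower}). This
completes the proof of the law $\bias=\Theta(d/N)$ for almost regular graphs of
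degree $d$, conjectured in~\cite{FF}.

On irregular graphs, instead, the maximum degree can overestimate the bias by a
power of $N$. For i.i.d.\ initial values we prove an upper bound which involves only
a moment of order $p>4$ of the degrees, and no spectral quantity
(Theorem~\ref{th:iid}). For arbitrary bounded initial values we prove a bound which
involves a moment of order $p>2$ and the spectral gap (Theorem~\ref{th:gap}).
Examples show that the threshold $2$ cannot be lowered, and that on directed graphs
the threshold $4$ cannot be lowered below $3$.

\subsection{Related works}
The BGA is analyzed in~\cite{FZ,AYSS}. Its bias on complete graphs is computed
in~\cite{FZ}, and Abelian Cayley graphs of bounded degree, with the ring as a worked
example, are treated in~\cite{FFcayley}. Our starting point is the paper of Fagnani
and Frasca~\cite{FF}. They view the running average as a martingale and, on
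symmetric graphs with spectral gap $\lambda_1$, bound its expected maximal square
deviation by a multiple of $\frac{q}{1-q}\frac{\dmax^2}{N\lambda_1}$.

To our knowledge, the best general bound is that of Frasca and
Hendrickx~\cite[Theorem~1 and Example~2]{FH}: on every balanced graph,
\begin{equation}\label{eq:FH}
\bias\le\frac{\gamma}{N+\gamma}\,V_0,\qquad \gamma=\frac{q}{1-q}\,\dmax .
\end{equation}
This is the upper half of the conjecture in~\cite{FF}. The proof charges the growth
of the error to the decrease of the disagreement, an idea that we also use. On
symmetric graphs, our upper bound is never larger than~\eqref{eq:FH}, and is strictly
smaller whenever $N\neq2\dmax$.

Related questions have been studied for other dynamics. Berenbrink et
al.~\cite{BCG} find the order of the variance of the consensus value on regular
graphs when one node updates at a time. Elboim, Peres and Peretz~\cite{EPP} prove
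graph-independent estimates for pairwise averaging of i.i.d.\ values, a process
which preserves the average. The proof of Theorem~\ref{th:iid} needs a decay
estimate of a similar kind. We obtain it by the classical method of Nash~\cite{Nash},
adapted to a process whose total mass is random.

\section{Problem statement}
Let $\G=(\V,\E)$ be a strongly connected directed graph with $N\ge2$ nodes and no
loops. We write $\neigh_v$ for the set of nodes that hear $v$, and $d_v=|\neigh_v|$.
We always assume that $\G$ is \emph{balanced}, that is, each node $v$ hears exactly
$d_v$ nodes. The graph is \emph{symmetric} if $u\in\neigh_v$ implies
$v\in\neigh_u$, and \emph{regular} if all degrees are equal. The extreme degrees are
$\dmin$ and $\dmax$, and the moments of the degrees are
$\mom{d^p}=N^{-1}\sum_vd_v^p$.

Let $\{e_v\}$ be the canonical basis of $\mathbb R^\V$, let $\one$ be the vector of
ones, and let $\|\cdot\|$ be the Euclidean norm. For $y\in\mathbb R^\V$, put
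\[
y_\ave=\frac1N\sum_vy_v,\qquad V(y)=\frac1N\sum_v(y_v-y_\ave)^2,\qquad
\Xi_vy=\sum_{u\in\neigh_v}(y_v-y_u)e_u .
\]
Given a mixing parameter $q\in(0,1)$, the BGA is the iteration
\[
x(t+1)=x(t)+q\,\Xi_{v(t)}x(t),
\]
where the nodes $v(t)$ are independent and uniform on $\V$.
By~\cite[Corollary~3.2]{FZ}, $x(t)$ converges almost surely to $x^*\one$ for some
random variable $x^*$. We study
\[
\beta(t)=(x_\ave(t)-x_\ave(0))^2,\qquad \bias=\Exp[\beta(\infty)],
\]
and we write $V_0=V(x(0))$.

The initial condition is deterministic unless we speak of \emph{i.i.d.\ data}. In
that case its entries are i.i.d.\ with variance $\sigma^2\in(0,\infty)$ and
independent of the broadcasts, and expectations are also taken over $x(0)$. If a
quadratic form $Q$ is unchanged by adding multiples of $\one$ to its argument, then
i.i.d.\ data satisfy
\begin{equation}\label{eq:trace}
\Exp[Q(x(0))]=\sigma^2\sum_{z\in\V}Q(e_z).
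\end{equation}
By linearity of the algorithm, the bias is such a form of the initial condition.

\section{Analysis}
\subsection{Bias and disagreement}
We begin with known facts~\cite{FF,FFcayley,FH}, in the form that we need. The
Laplacian of $\G$ is $L=-\sum_v\Xi_v$. Its diagonal entries are the degrees, and for
$u\ne v$ the entry $L_{uv}$ is $-1$ if $u\in\neigh_v$ and $0$ otherwise. Since $\G$
is balanced, $L\one=L^\top\one=0$, the matrices $e^{-rL}$ with $r\ge0$ are doubly
stochastic, and
\[
\one^\top\Xi_vy=(L^\top y)_v,\qquad D(y):=\sum_v\|\Xi_vy\|^2=2\,y^\top Ly .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\|L^\top y\|^2\le\sum_vd_v\|\Xi_vy\|^2\le\dmax D(y).
\end{equation}
The \emph{spectral gap} $\lambda_1$ is the smallest positive eigenvalue of
$(L+L^\top)/2$, so that $D(y)\ge2\lambda_1NV(y)$.

The states remain in the convex hull of the initial values, and $\one^\top L=0$.
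Hence $x_\ave(t)$ is a bounded martingale, and Doob's inequality gives, as
in~\cite{FF},
\begin{equation}\label{eq:doob}
\bias\le\Exp\Big[\sup_t\beta(t)\Big]\le4\bias .
\end{equation}
Thus every estimate of $\bias$ below also holds, up to a factor $4$, for the
expected largest error along the trajectory.

It is convenient to work with $X(s)=x(\Pi(s))$, where $\Pi$ is an independent
Poisson process of rate $N$. Each node then broadcasts at rate one, and the limit is
unchanged. Let $Q$ be a quadratic form and $Q(\cdot,\cdot)$ its symmetric bilinear
form. Expanding $\sum_v[Q(y+q\Xi_vy)-Q(y)]$, we get
\begin{equation}\label{eq:gen}
\frac{d}{ds}\Exp[Q(X)]=\Exp\Big[-2q\,Q(X,LX)+q^2\sum_vQ(\Xi_vX)\Big],
\end{equation}
where, as often below, we omit the argument of $X(s)$.

\begin{lemma}\label{lem:basic}
For every initial condition,
\begin{align}
q^2\int_0^\infty\Exp\|L^\top X\|^2\,ds&=N^2\bias,\label{eq:qv}\\
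q(1-q)\int_0^\infty\Exp[D(X)]\,ds&=N(V_0-\bias),\label{eq:energy}\\
N\frac{d}{ds}\Exp[V(X)]&\le-q(1-q)\,\Exp[D(X)].\label{eq:decay}
\end{align}
\end{lemma}
\begin{proof}
Two applications of~\eqref{eq:gen} give
\[
\frac d{ds}\Exp[(\one^\top X)^2]=q^2\,\Exp\|L^\top X\|^2,\qquad
\frac d{ds}\Exp\|X\|^2=-q(1-q)\,\Exp[D(X)].
\]
As $\one^\top X$ is a bounded martingale with limit $Nx^*$, the first equation
integrates to~\eqref{eq:qv}. Since $NV(y)=\|y\|^2-(\one^\top y)^2/N$, we also have
\[
N\frac{d}{ds}\Exp[V(X)]=-q(1-q)\,\Exp[D(X)]-\frac{q^2}N\,\Exp\|L^\top X\|^2 .
\]
This implies~\eqref{eq:decay}. Integrating it and using $\Exp[V(X(s))]\to0$ gives
\eqref{eq:energy}.
\end{proof}

\subsection{An identity for the bias}
Comparing the integrands of~\eqref{eq:qv} and~\eqref{eq:energy}
through~\eqref{eq:CS} yields exactly~\eqref{eq:FH}. This comparison cannot be
reversed, because $\|L^\top y\|^2$ may be much smaller than $D(y)$ when $y$ varies
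slowly over the graph. We need to use the fact that the broadcasts themselves make
the state rough. To this end, we introduce the Gramian
\[
H(y)=\int_0^\infty\|L^\top e^{-rL}y\|^2\,dr .
\]
This quadratic form is unchanged by adding multiples of $\one$ to $y$.
By~\eqref{eq:CS} and the equality $\frac d{dr}\|e^{-rL}y\|^2=-D(e^{-rL}y)$,
\begin{equation}\label{eq:Hup}
0\le H(y)\le\dmax\|y\|^2 .
\end{equation}

\begin{proposition}\label{prop:identity}
For every initial condition,
\begin{equation}\label{eq:identity}
N^2\bias=q\,H(x(0))+q^3\int_0^\infty\Exp\Big[\sum_vH(\Xi_vX)\Big]ds .
\end{equation}
Consequently,
\begin{equation}\label{eq:jensen}
N^2\bias\ge q\,H(x(0))+q^2\int_0^\infty\sum_vH\big(\Xi_ve^{-rL}x(0)\big)\,dr .
\end{equation}
\end{proposition}
\begin{proof}
Differentiating $H(e^{-rL}y)$ at $r=0$ shows that $2H(y,Ly)=\|L^\top y\|^2$.
Hence~\eqref{eq:gen} with $Q=H$ reads
\[
\frac d{ds}\Exp[H(X)]=-q\,\Exp\|L^\top X\|^2+q^2\,\Exp\Big[\sum_vH(\Xi_vX)\Big].
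\]
Both terms on the right are integrable, by Lemma~\ref{lem:basic}
and~\eqref{eq:Hup}, and $\Exp[H(X(s))]\to0$ by bounded convergence. We integrate,
multiply by $q$ and use~\eqref{eq:qv} to obtain~\eqref{eq:identity}.
Inequality~\eqref{eq:jensen} follows from Jensen's inequality, since $H$ is convex
and $\Exp[X(s)]=e^{-qsL}x(0)$.
\end{proof}

\subsection{Symmetric graphs}
On a symmetric graph, both quadratic forms in~\eqref{eq:identity} can be computed.
Sums over $\{u,v\}$ run over the undirected edges. For each edge we define
\[
w_{uv}=|\neigh_u\cup\neigh_v|=d_u+d_v-|\neigh_u\cap\neigh_v| .
\]
The smallest and the largest of these numbers satisfy
\[
\dmin+1\le w_{\min}\le w_{\max}\le\min\{2\dmax,N\}.
\]

\begin{lemma}\label{lem:triangle}
If $\G$ is symmetric, then for every $y$
\[
H(y)=\frac12\,y^\top Ly,\qquad
\sum_vH(\Xi_vy)=\frac12\sum_{\{u,v\}}w_{uv}(y_u-y_v)^2 .
\]
\end{lemma}
\begin{proof}
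Let $y(r)=e^{-rL}y$. The function $y(r)^\top Ly(r)$ has derivative $-2\|Ly(r)\|^2$
and tends to zero, which proves the first formula. For the second, split $L$ into
its diagonal and off-diagonal parts:
\[
\sum_v(\Xi_vy)^\top L\,\Xi_vy=\sum_v\sum_{u\in\neigh_v}d_u(y_v-y_u)^2
-\sum_v\sum_{u\in\neigh_v}\;\sum_{z\in\neigh_v\cap\neigh_u}(y_v-y_u)(y_v-y_z).
\]
The first term equals $\sum_{\{u,v\}}(d_u+d_v)(y_u-y_v)^2$. In the triple sum, a
triangle whose nodes carry the values $a,b,c$ contributes
\[
2\big[(a-b)(a-c)+(b-a)(b-c)+(c-a)(c-b)\big]=(a-b)^2+(b-c)^2+(c-a)^2 .
\]
The edge $\{u,v\}$ belongs to $|\neigh_u\cap\neigh_v|$ triangles, and the claim
follows.
\end{proof}

\begin{theorem}\label{th:sym}
Let $\G$ be symmetric and $V_0>0$. Define
\[
\mu=\frac{x(0)^\top Lx(0)}{NV_0},\qquad
\Phi(w)=\frac{2q(1-q)\mu+q^2w}{4(1-q)N+q^2w}.
\]
Then $\bias=\Phi(w)V_0$ for some $w\in[w_{\min},w_{\max}]$, and
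\[
\Phi(w_{\min})\,V_0\le\bias\le\Phi(w_{\max})\,V_0 .
\]
The two bounds coincide if $w_{uv}$ is the same for all edges. Their ratio is at
most $2$ if $\G$ is regular.
\end{theorem}
\begin{proof}
Since $D(y)=2\sum_{\{u,v\}}(y_u-y_v)^2$, Lemma~\ref{lem:triangle} gives
\[
\frac{w_{\min}}4D(y)\le\sum_vH(\Xi_vy)\le\frac{w_{\max}}4D(y).
\]
By~\eqref{eq:identity} and~\eqref{eq:energy}, there is then
$w\in[w_{\min},w_{\max}]$ such that
\[
N^2\bias=\frac q2\,\mu NV_0+\frac{q^2w}{4(1-q)}\,N(V_0-\bias).
\]
Solving this equation gives $\bias=\Phi(w)V_0$. The eigenvalues of $L$ are at most
$\min\{2\dmax,N\}$, hence so is $\mu$. In particular $2q(1-q)\mu<4(1-q)N$, so $\Phi$
is increasing and the bounds follow. On a regular graph $w_{\max}\le2w_{\min}$, and
the last claim follows from $\Phi(2w)\le2\Phi(w)$.
\end{proof}

\begin{remark}\label{rem:compare}
Let $\omega=\min\{2\dmax,N\}$. Since $\mu,w\le\omega\le N$,
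\begin{equation}\label{eq:odds}
\frac{\Phi(w)}{1-\Phi(w)}=\frac{1}{2N-q\mu}\Big(q\mu+\frac{q^2w}{2(1-q)}\Big)
\le\frac{q\,\omega}{2(1-q)N}\le\frac\gamma N .
\end{equation}
Thus the upper bound of Theorem~\ref{th:sym} implies~\eqref{eq:FH}. The two can be
equal only if $\mu=N$ and $\omega=2\dmax$, which forces $N=2\dmax$. For slowly
varying data the gain is larger: if $\mu\le q\dmax$, then
\[
\bias\le\frac{q^2}{1-q}\,\frac{\dmax}N\,V_0 ,
\]
which is quadratic rather than linear in $q$ when $q$ is small.
\end{remark}

\subsection{Directed graphs}
Without symmetry we have no closed form for $H$, but we can bound it from below by
following the flow $e^{-rL}$ for a short time.

\begin{lemma}\label{lem:Hlow}
For every node $v$, we have $H(e_v)\ge d_v/6$. Moreover, if $\G$ is regular of
degree $d$ and $\xi$ has at most $d$ nonzero entries, then
\begin{equation}\label{eq:local}
768\,H(\xi)+2(\one^\top\xi)^2\ge d\,\|\xi\|^2 .
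\end{equation}
\end{lemma}
\begin{proof}
The vector $y(r)=e^{-rL}e_v$ is a probability vector, and $y_v'\ge-d_vy_v\ge-d_v$.
So $y_v(r)\ge1-d_vr$ and
\[
(L^\top y(r))_v\ge d_vy_v(r)-(1-y_v(r))\ge d_v\big(1-(d_v+1)r\big).
\]
Squaring and integrating over $0\le r\le1/(d_v+1)$ gives
$H(e_v)\ge\frac{d_v^2}{3(d_v+1)}\ge\frac{d_v}6$.

To prove~\eqref{eq:local}, we may assume $(\one^\top\xi)^2\le\frac d2\|\xi\|^2$.
Write $L=dI-A$. The entries of $A$ are $0$ or $1$, so
\[
\xi^\top A\xi\le\sum_{u,z}\max\{\xi_u\xi_z,0\}
=\frac12(\one^\top\xi)^2+\frac12\Big(\sum_u|\xi_u|\Big)^2\le\frac{3d}4\|\xi\|^2 .
\]
Therefore $\xi^\top L\xi\ge\frac d4\|\xi\|^2$, whence
$\|L^\top\xi\|\ge\frac d4\|\xi\|$. Since $\|L\|\le2d$ and $\|e^{-rL}\|\le1$,
\[
\|L^\top e^{-rL}\xi\|\ge\Big(\frac d4-4d^2r\Big)\|\xi\| .
\]
Squaring and integrating over $0\le r\le1/(16d)$ gives $H(\xi)\ge d\|\xi\|^2/768$.
\end{proof}

\begin{proposition}\label{prop:lower}
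On every balanced graph,
\[
\sup_{x(0):\,V_0>0}\ \frac{\bias}{V_0}\ge\frac q6\,\frac{\dmax}N,
\]
and for i.i.d.\ data $\displaystyle\bias\ge\frac q6\,\frac{\mom d}N\,\sigma^2$.
\end{proposition}
\begin{proof}
If $x(0)=e_v$, then $V_0\le1/N$, while $\bias\ge qd_v/(6N^2)$
by~\eqref{eq:identity} and Lemma~\ref{lem:Hlow}. Choosing $v$ of maximum degree
proves the first claim. Summing over $v$ and using~\eqref{eq:trace} proves the
second.
\end{proof}

\begin{theorem}\label{th:regular}
Let $\G$ be regular of degree $d$, not necessarily symmetric, and let
\[
\Psi=\frac{q\,H(x(0))}{N^2}+\frac{q^2}{1-q}\,\frac dN\,V_0 .
\]
Then $\frac1{1540}\min\{V_0,\Psi\}\le\bias\le\min\{V_0,\Psi\}$.
\end{theorem}
\begin{proof}
By~\eqref{eq:energy}, $\bias\le V_0$. By~\eqref{eq:Hup},
$\sum_vH(\Xi_vy)\le d\,D(y)$, so~\eqref{eq:identity} and~\eqref{eq:energy} give
$\bias\le\Psi$. In the other direction, summing~\eqref{eq:local} over the vectors
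$\xi=\Xi_vy$ gives
\[
768\sum_vH(\Xi_vy)+2\|L^\top y\|^2\ge d\,D(y).
\]
Take $y=X(s)$, take expectations, integrate in $s$ and multiply by $q^3/N^2$.
By \eqref{eq:identity}, \eqref{eq:qv} and~\eqref{eq:energy}, the result is
\[
768\Big(\bias-\frac{qH(x(0))}{N^2}\Big)+2q\bias\ge\frac{q^2}{1-q}\,\frac dN\,(V_0-\bias).
\]
Hence either $\bias\ge V_0/2$ or $770\,\bias\ge\Psi/2$.
\end{proof}

We can now state the scaling law conjectured in~\cite{FF}.

\begin{corollary}\label{cor:law}
Fix $q\in(0,1)$, and consider a sequence of balanced graphs with $N\to\infty$.
\begin{enumerate}
\item[(a)] If $\dmax=O(\mom d)$, then $\bias=\Theta(\sigma^2\dmax/N)$ for i.i.d.\
data.
\item[(b)] If the graphs are regular, or are symmetric with $\dmax=O(\dmin)$, then
$\bias=\Theta(V_0\,\dmax/N)$, uniformly over all initial conditions.
\item[(c)] The supremum of $\bias/V_0$ over nonconstant initial conditions tends to
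zero if and only if $\dmax=o(N)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds follow from~\eqref{eq:FH}. The lower bounds in (a) and (c) follow
from Proposition~\ref{prop:lower}. For (b), use Theorem~\ref{th:regular} in the
regular case. In the symmetric case, use Theorem~\ref{th:sym} and the inequality
$\Phi(w_{\min})\ge q^2\dmin/(4N)$.
\end{proof}

\subsection{Graphs with hubs}
We now allow a few nodes to have a much larger degree than the others. The
bound~\eqref{eq:FH} treats all the disagreement as if it were dissipated at these
nodes. If they carry few edges, however, most of the disagreement disappears
elsewhere before they can act on it. To quantify this, for $k=1,\dots,\dmax$ let
\[
m_k=\frac1N\sum_{v:\,d_v\ge k}d_v .
\]
Note that $0<m_k\le\mom{d^p}\,k^{1-p}$ for every $p\ge1$. We also rescale time, and
set
\[
U(\tau)=\Exp\Big[V\Big(X\Big(\frac{\tau}{q(1-q)}\Big)\Big)\Big].
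\]

\begin{lemma}\label{lem:split}
Let the data be deterministic or i.i.d., and suppose that
$\Exp[(X_u(s)-X_v(s))^2]\le\kappa$ for all $u,v,s$. Then, for any choice of times
$\tau_k\ge0$,
\[
\bias\le\frac q{1-q}\,\frac1N\sum_{k=1}^{\dmax}\big(\kappa\,m_k\tau_k+U(\tau_k)\big).
\]
\end{lemma}
\begin{proof}
Let $D_k(y)=\sum_{v:\,d_v\ge k}\|\Xi_vy\|^2$, so that
$\sum_kD_k(y)=\sum_vd_v\|\Xi_vy\|^2$. By~\eqref{eq:qv} and~\eqref{eq:CS},
\[
N^2\bias\le q^2\sum_k\int_0^\infty\Exp[D_k(X)]\,ds .
\]
Split the $k$-th integral at $s_k=\tau_k/(q(1-q))$. Since $D_k$ is a sum of $Nm_k$
squared differences, the integral over $[0,s_k]$ is at most $\kappa Nm_ks_k$. Since
$D_k\le D$, inequality~\eqref{eq:decay} bounds the integral over $[s_k,\infty)$ by
$NU(\tau_k)/(q(1-q))$.
\end{proof}

It remains to estimate $U$. We first do so by means of the spectral gap. Let $h$ be
the nondecreasing function given by $h(a)=a\log(e/a)$ for $0<a\le1$ and $h(a)=1$ for
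$a\ge1$.

\begin{theorem}\label{th:gap}
Let $\G$ be balanced and $x(0)\in[0,\ell]^\V$. Then, for every $p>2$,
\[
\bias\le\frac q{1-q}\,\frac{\ell^2}{4N}\sum_{k=1}^{\dmax}h\Big(\frac{2m_k}{\lambda_1}\Big)
\le\frac q{1-q}\,\frac{\ell^2}{4N}\Big(\frac{p-1}{p-2}\Big)^2
\Big(\frac{2\mom{d^p}}{\lambda_1}\Big)^{\frac1{p-1}} .
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:split} applies with $\kappa=\ell^2$. By~\eqref{eq:decay} we have
$U'\le-2\lambda_1U$, so that $U(\tau)\le\frac{\ell^2}4e^{-2\lambda_1\tau}$. Put
$a_k=2m_k/\lambda_1$ and $\theta_k=2\lambda_1\tau_k$. The $k$-th term in the lemma
is at most $\frac{\ell^2}4(a_k\theta_k+e^{-\theta_k})$, and the choice
$\theta_k=\max\{0,\log(1/a_k)\}$ proves the first inequality.

Next, let $M=(2\mom{d^p}/\lambda_1)^{1/(p-1)}$, so that $a_k\le(M/k)^{p-1}$. By
monotonicity of $h$,
\begin{align*}
\sum_kh(a_k)&\le\int_0^\infty h\big((M/z)^{p-1}\big)\,dz\\
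&=M\Big(1+\int_1^\infty\frac{1+(p-1)\log z}{z^{p-1}}\,dz\Big)
=M\Big(\frac{p-1}{p-2}\Big)^2 .\qedhere
\end{align*}
\end{proof}

For i.i.d.\ data, the spectral gap can be removed. We replace it by the
one-dimensional Nash inequality, which is well known to hold on every connected
graph. We include a proof to fix the constant.

\begin{lemma}\label{lem:nash}
If $y$ has nonnegative entries, then $(NV(y))^3\le8\,D(y)\,(\one^\top y)^4$.
\end{lemma}
\begin{proof}
Let $S=\one^\top y$ and $\delta=\max_vy_v-y_\ave$. We may assume $\delta>0$. First,
\[
NV(y)=\sum_vy_v(y_v-y_\ave)\le S\delta .
\]
Take a simple directed path $v_0,v_1,\dots$ from a maximum point of $y$ to a minimum
point, and let $j$ be the first index with $y_{v_j}\le y_{v_0}-\delta/2$. The values
at $v_0,\dots,v_{j-1}$ exceed $\delta/2$, so $j\le2S/\delta$. The Cauchy--Schwarz
inequality along the path gives $\delta^2/4\le jD(y)$. Hence $\delta^3\le8SD(y)$,
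and the claim follows.
\end{proof}

Nash's method requires a bound on the total mass, which the BGA does not conserve.
However, the variance of the mass is the bias itself, up to normalization. This
leads to an inequality with the bias on both sides, which we can solve because its
right-hand side is sublinear.

\begin{theorem}\label{th:iid}
Let $\G$ be balanced and let the data be i.i.d. Then
\[
\bias\le\frac{\sigma^2}N\max\{2\Gamma,4\Gamma^3\},\qquad\text{where}\quad
\Gamma=\frac{4q}{1-q}\sum_{k=1}^{\dmax}m_k^{1/3}.
\]
In particular, for every $p>4$ there is a constant $C$, depending only on $p$ and
$q$, such that
\[
\frac q6\,\frac{\mom d}N\,\sigma^2\le\bias\le C\,\frac{\mom{d^p}}N\,\sigma^2 .
\]
\end{theorem}
\begin{proof}
Put $b=N\bias/\sigma^2$, which is finite. Let $Y(s)$ be the continuous-time process
started from $e_Z$, where $Z$ is a uniform node independent of the broadcasts. Its
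entries are nonnegative, and its mass $S(s)=\one^\top Y(s)$ is a bounded martingale
with $S(0)=1$. By~\eqref{eq:trace},
\[
b=\Exp[(S(\infty)-1)^2],\qquad
\phi(\tau):=\frac{U(\tau)}{\sigma^2}=\Exp[NV(Y(s))],
\]
where $s=\tau/(q(1-q))$. In particular, $\Exp[S(s)^2]\le1+b$ for all $s$.

Lemma~\ref{lem:nash} and H\"older's inequality give
\[
\phi(\tau)\le2\,\Exp\big[D(Y(s))^{1/3}S(s)^{4/3}\big]
\le2\,\Exp[D(Y(s))]^{1/3}(1+b)^{2/3}.
\]
Applying~\eqref{eq:decay} to $Y$, we deduce
\[
\phi'(\tau)\le-\Exp[D(Y(s))]\le-\frac{\phi(\tau)^3}{8(1+b)^2}.
\]
Thus $(\phi^{-2})'\ge\frac1{4(1+b)^2}$ as long as $\phi>0$, and therefore
\begin{equation}\label{eq:nashdecay}
U(\tau)\le\frac{2\sigma^2(1+b)}{\sqrt\tau}\qquad\text{for all }\tau>0.
\end{equation}

Conditionally on the broadcasts, $X_u(s)-X_v(s)=(\rho-\rho')^\top x(0)$ for two
probability vectors $\rho$ and $\rho'$. This variable has conditional mean zero and
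conditional variance $\sigma^2\|\rho-\rho'\|^2\le2\sigma^2$. So
Lemma~\ref{lem:split} applies with $\kappa=2\sigma^2$. Using~\eqref{eq:nashdecay} and
choosing $\tau_k=((1+b)/m_k)^{2/3}$, we find
\[
b\le\frac q{1-q}\sum_k\Big(2m_k\tau_k+\frac{2(1+b)}{\sqrt{\tau_k}}\Big)
=\Gamma\,(1+b)^{2/3}.
\]
If $b\le1$, then $b\le2\Gamma$. If $b>1$, then $b\le\Gamma(2b)^{2/3}$, that is,
$b\le4\Gamma^3$. This proves the first claim.

Finally, for $p>4$,
\[
\sum_km_k^{1/3}\le\mom{d^p}^{1/3}\sum_{k\ge1}k^{-(p-1)/3}\le\frac{p-1}{p-4}\,\mom{d^p}^{1/3}.
\]
Since $\mom{d^p}\ge1$, the second upper bound follows. The lower bound is in
Proposition~\ref{prop:lower}.
\end{proof}

\begin{remark}
For fixed $q$ and i.i.d.\ data, a bounded moment of order $p>4$ thus implies
$\bias=\Theta(\sigma^2/N)$. This is the order of the sampling error of the exact
average, as an estimator of the mean of the data. Under the same assumption $\dmax$
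can be of order $N^{1/p}$, and then~\eqref{eq:FH} is too large by a factor of that
order.
\end{remark}

\section{Examples}\label{sec:examples}
The first two examples are exact evaluations of the bias. The other two test the
moment conditions of Theorems~\ref{th:gap} and~\ref{th:iid}, with $q$ fixed.

\begin{itemize}
\item \textbf{Triangle-free regular graphs.}\\
Let $\G$ be symmetric, regular of degree $d$ and without triangles. This class
contains the hypercubes, and the rings and toroidal lattices of side at least $4$.
Here $w_{uv}=2d$ on every edge, so
\[
\bias=\frac{q(1-q)\mu+q^2d}{2(1-q)N+q^2d}\,V_0 .
\]
For i.i.d.\ data, \eqref{eq:trace} gives $\Exp[x(0)^\top Lx(0)]=Nd\sigma^2$ and
$\Exp[V_0]=(1-1/N)\sigma^2$. Hence
\begin{equation}\label{eq:trianglefree}
\bias=\frac{qd\,(1-q/N)}{2(1-q)N+q^2d}\,\sigma^2 .
\end{equation}
With such data, a lattice and a triangle-free expander of the same size and degree
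have exactly the same bias.

\item \textbf{Complete multipartite graphs.}\\
Here $w_{uv}=N$ on every edge, so
\[
\bias=\frac{2q(1-q)\mu/N+q^2}{(2-q)^2}\,V_0 .
\]
On the complete graph $\mu=N$, and we recover the value $\frac q{2-q}V_0$
of~\cite{FZ}. On the star, whose average degree is less than $2$, the bias is at
least $q^2V_0/4$ for every initial condition.

\item \textbf{An expander with one hub.}\\
Take symmetric $3$-regular graphs on $N-1$ nodes with spectral gap at least
$\lambda>0$. Add a node $o$ and join it to $K=\lfloor N^\alpha\rfloor$ of the
others, with $0<\alpha<1$. Let $c$ be the average of $y$ outside $o$, and let $u$ be
a neighbor of $o$. Then
\[
NV(y)\le3\sum_{v\ne o}(y_v-c)^2+2(y_o-y_u)^2\le\Big(\frac3\lambda+2\Big)y^\top Ly ,
\]
so $\lambda_1$ stays bounded away from zero. Since $m_k=K/N$ for $4<k\le K$, the
first inequality of Theorem~\ref{th:gap} gives, for all data in $[0,1]$,
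\[
\bias=O\big(N^{-1}+N^{2\alpha-2}\log N\big),
\]
whereas~\eqref{eq:FH} only gives $O(N^{\alpha-1})$.

For a lower bound, take i.i.d.\ data in $[0,1]$ and let $y(r)=e^{-rL}x(0)$. With
$f=e_u-e_o$ and $L^\dagger$ the pseudoinverse of $L$,
\[
\int_0^\infty\Exp[(y_u(r)-y_o(r))^2]\,dr=\frac{\sigma^2}2f^\top L^\dagger f
\ge\frac{\sigma^2}2\,\frac{(e_u^\top f)^2}{e_u^\top Le_u}=\frac{\sigma^2}8,
\]
by the Cauchy--Schwarz inequality. Each of the $K$ edges at $o$ has $w_{uo}\ge K$,
so~\eqref{eq:jensen} and Lemma~\ref{lem:triangle} give
$N^2\bias\ge q^2\sigma^2K^2/16$. If $1<p<2$ and $\alpha=1/p$, then $\mom{d^p}$ is
bounded while $N\bias\to\infty$. Some deterministic initial condition in $[0,1]^\V$
has at least the same bias. Hence the threshold $2$ in Theorem~\ref{th:gap} cannot be
lowered.

\item \textbf{Directed cycles through one hub.}\\
Take $K\ge2$ directed cycles $o\to(i,1)\to\dots\to(i,n)\to o$, for $i=1,\dots,K$,
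which share only the node $o$. Thus $N=Kn+1$. Since
$\Xi_{(i,n)}y=(y_{(i,n)}-y_o)e_o$, Lemma~\ref{lem:Hlow} gives
\[
\sum_vH(\Xi_vy)\ge\frac K6\sum_i(y_{(i,n)}-y_o)^2
\ge\frac16\sum_{i<j}(y_{(i,n)}-y_{(j,n)})^2 .
\]
Let $y(r)=e^{-rL}x(0)$ with i.i.d.\ data, and fix $i\ne j$. The differences
$\delta_l=y_{(i,l)}-y_{(j,l)}$ solve $\delta_l'=\delta_{l-1}-\delta_l$, with
$\delta_0=0$. Hence $\delta_n(r)=\sum_{l=0}^{n-1}e^{-r}\frac{r^l}{l!}\,\delta_{n-l}(0)$
and
\[
\int_0^\infty\Exp[\delta_n(r)^2]\,dr=\sigma^2\sum_{l=0}^{n-1}\binom{2l}l4^{-l}
\ge\frac{\sigma^2\sqrt n}2 ,
\]
because each term of the sum is at least $1/(2\sqrt n)$. By~\eqref{eq:jensen},
\[
N^2\bias\ge\frac{q^2\sigma^2}{24}\,K(K-1)\sqrt n .
\]
If $1\le p<3$ and $n=\lceil K^{p-1}\rceil$, then $\mom{d^p}\le2$ while
$N\bias\to\infty$ as $K\to\infty$. Hence the threshold $4$ in Theorem~\ref{th:iid}
cannot be lowered below $3$.
\end{itemize}

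\section{Comparison with simulations}
We report no new experiments, but our results account for the scaling laws observed
in~\cite{FF} with i.i.d.\ uniform data and fixed $q$.
Formula~\eqref{eq:trianglefree} gives $\Theta(1/N)$ on rings and on tori of fixed
dimension, and $\Theta(\log N/N)$ on hypercubes, with exact constants. De Bruijn
graphs on two symbols are balanced with degrees at most $2$ once their loops, which
have no effect, are deleted. Corollary~\ref{cor:law}(a) then gives $\Theta(1/N)$.
Random geometric graphs in the unit square with radius $1.1\sqrt{\log N/N}$ are,
with high probability, connected with maximum and average degree both of order
$\log N$~\cite{Penrose}. On this event the same corollary gives $\Theta(\log N/N)$.

The simulations also indicate that the bias increases with $q$. On symmetric graphs
with constant $w_{uv}$, this follows for every nonconstant initial condition from
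the equality in~\eqref{eq:odds}.

\section{Conclusion}
The ratio between degree and size is the true order of the bias of the BGA on almost
regular balanced graphs, in the sense of Corollary~\ref{cor:law}, and on many
symmetric graphs the bias has a closed form. On irregular graphs with i.i.d.\ data,
a bounded degree moment of order larger than four already yields the order $1/N$.
Two questions remain open. We have only located the critical moment for
Theorem~\ref{th:iid} in the interval $[3,4]$, and it may be smaller on symmetric
graphs. We also do not know whether Corollary~\ref{cor:law}(b) extends to all
balanced directed graphs with $\dmax=O(\dmin)$.

\end{document}
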